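# The Price of Unknown Links in Fair Multi-Objective Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective generalized linear bandits, an arm $x\in\mathbb R^d$ has $m$ expected rewards $\mu_i(\theta_i^\top x)$, and the learner should attain small Pareto regret while being fair to all Pareto optimal arms. The Pareto front does not depend on the increasing links $\mu_i$. We determine what it costs not to know them. We allow arbitrary finite arm sets, with bounded arms, coefficients and rewards. The link derivatives are bounded above and away from zero and are $\alpha$-Hölder, where $\alpha=0$ adds no condition. Fairness asks that each Pareto optimal arm receive half of the exposure that uniform play would give it. For every fixed $m\ge2$ and $\alpha\in[0,1]$, and for horizons $T$ with $C\ln T\le d\le\sqrt T$, the minimax Pareto regret of fair learners is
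$$\tilde\Theta\Big(\big(d+\min\{d^{1/(4\alpha)},\,(dT)^{1/(6+4\alpha)}\}\big)\sqrt T\Big).$$
With one objective, or with known links, the rate is $d\sqrt T$. Two objectives with unknown links therefore force regret $T^{2/3}$ when $\alpha=0$, and the rate $d\sqrt T$ is restored exactly when $\alpha\ge1/4$. The number of objectives, whose cost is logarithmic for known links, also becomes expensive. For every $\alpha$, the fair regret is $\Omega(\sqrt{mT})$ when $2\le m\le T$ and $d\ge C\ln T$, and it is $\Omega(T^{1-4/(d+4)})$ when $m>T$ and $d\ge5$ is fixed.

## 1 Introduction

In a stochastic bandit problem, a learner repeatedly pulls an arm and observes a noisy reward. In the multi-objective version of Drugan and Nowé [2013], the reward is a vector, and the arms whose expected rewards are not dominated form the Pareto front. The learner has two goals. It should keep the Pareto regret small, which means playing close to the front. It should also be fair to the arms on the front, since each of them is a legitimate trade-off. Without the second goal, the learner could ignore all objectives but one.

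Large arm sets require a model. Turğay et al. [2018] assumed Lipschitz rewards and obtained a regret exponent that tends to one as the dimension grows. Lu et al. [2019] avoided this by introducing multi-objective generalized linear bandits (MOGLB), in which
$$\mathbb E[y^i\mid x]=\mu_i(\theta_i^\top x),\qquad i=1,\dots,m,$$
with known increasing links $\mu_i$. Their algorithm draws uniformly from an approximate front and has Pareto regret $\tilde O(d\sqrt T)$, as if there were a single objective. Its fairness was evaluated experimentally.

Lu et al. observed that the links can be dropped when the front is computed, because increasing transformations preserve the Pareto order. The links are needed only to estimate the coefficients. This raises the question of whether they are needed at all. Objectives such as clicks, ratings and latency have different scales, and monotonicity is much easier to justify than a formula for each of them. Moreover, the front is determined by $md$ real parameters whatever the links are.

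We show that the links are needed, and we quantify by how much. The table lists the minimax Pareto regret of fair learners, up to logarithmic factors, for bounded link slopes and $C\ln T\le d\le\sqrt T$. The first two rows are baselines.

| Objectives | Links | Regret |
|---|---|---|
| any $m$ | known | $d\sqrt T$ |
| $m=1$ | unknown | $d\sqrt T$ |
| fixed $m\ge2$ | unknown, $\alpha=0$ | $d\sqrt T+d^{1/6}T^{2/3}$ |
| fixed $m\ge2$ | unknown, $0<\alpha<1/4$ | $\big(d+\min\{d^{1/(4\alpha)},(dT)^{1/(6+4\alpha)}\}\big)\sqrt T$ |
| fixed $m\ge2$ | unknown, $1/4\le\alpha\le1$ | $d\sqrt T$ |

The case $\alpha=0$ corresponds to the conditions that Lu et al. place on the links. We also prove that a growing number of objectives has a polynomial cost for every $\alpha$. When $m>T$, the regret exponent tends to one with the dimension, which is the behavior that the generalized linear model was meant to remove.

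Our algorithm never estimates the coefficients. It searches for *ties*, which are combinations of arms nearly orthogonal to the coefficient vector. A pigeonhole argument produces a new tie whenever the arms are too spread out to be compared through a few representatives, and only $\tilde O(d)$ ties can ever be added. The lower bounds come from perturbations of a coefficient vector that a change of link hides on every arm except one.

## 2 Related Work

We discuss parameterized bandits, single index models, and multi-objective bandits in turn.

### 2.1 Parameterized Bandits

The rate $\tilde O(d\sqrt T)$ is due to Dani et al. [2008] for linear bandits and to Filippi et al. [2010] for known links. We use the determinant argument from this literature [Dani et al., 2008; Abbasi-Yadkori et al., 2011]. Du et al. [2020] and Lattimore et al. [2020] used nearly orthogonal vectors to show that a small misspecification can hide a good arm. Our lower bounds borrow this device. Here the model is exactly correct, so all side effects of a perturbation must be absorbed by one increasing function.

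### 2.2 Single Index Models

Kang et al. [2026] studied bandits with one objective and an unknown link, and obtained $\sqrt T$-type regret for increasing links and randomly drawn arms. Dey et al. [2026] treat non-monotone links, and Ma and Cai [2025] study nonparametric contextual bandits with single index rewards. These works seek the best arm, whereas a Pareto front depends on comparisons at all reward levels.

The idea that equal means reveal directions orthogonal to the coefficient vector underlies the estimator of Ahn et al. [2018]. Inferring many comparisons from a few by a pigeonhole argument appears in the work of Kane et al. [2017] on active classification.

### 2.3 Multi-Objective Bandits

Auer et al. [2016] identify the front by elimination, and our outer loop follows this approach. Kim et al. [2023] and Kone et al. [2025] identify the front in linear models. Guan and Xu [2026] compare Pareto regret with single objective regret, and Xu [2026] gives instance-dependent guarantees for balanced sampling without features. Our fairness condition is a minimum-share requirement in the spirit of Patil et al. [2021], restricted to the unknown front. Joseph et al. [2016] showed that a different fairness condition can make a bandit problem much harder. We are not aware of earlier minimax rates for learning a Pareto front with unknown links.

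## 3 MOGLB with Unknown Links

This section fixes notation and the model, and then gives the algorithm and the main results.

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Z=\sqrt{x^\top Zx}$, and $[n]=\{1,\dots,n\}$. The *spread* of a finite list of numbers is its maximum minus its minimum. Implied constants depend only on the parameters $\kappa,L,H,\alpha$ below, and a tilde also hides powers of $\ln(dmT)$. We assume $T\ge2$. Define
$$n_\alpha(a,\epsilon)=\min\big\{a^{1/(2\alpha)},(\sqrt a/\epsilon)^{1/(1+\alpha)}\big\},\qquad \Phi_\alpha(a,b)=\min\big\{a^{1/(4\alpha)},b^{1/(6+4\alpha)}\big\},$$
where the first term of each minimum is omitted if $\alpha=0$. Solving for each term separately shows that, for $S>0$,
$$n_\alpha(a,\epsilon)=S\epsilon^2\quad\text{at}\quad\epsilon=\Phi_\alpha(a,aS)/\sqrt S.\tag{1}$$

### 3.2 Learning Model

#### Problem Formulation

The arm set $\mathcal X\subset\mathbb R^d$ has $K<\infty$ elements. In round $t$, the learner draws $x_t$ from a distribution $p_t$ determined by the history, which includes its own past randomness. It observes a fresh sample $y_t\in\mathbb R^m$ from the reward distribution of $x_t$. The components may be dependent, and the $i$-th has mean $f_i(x_t)$, where $f_i(x)=\mu_i(\theta_i^\top x)$.

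**Assumption 1.** We have $\|x\|\le1$, $\|\theta_i\|\le1$ and $|y_t^i|\le1$ for all $x,i,t$.

**Assumption 2.** Each $\mu_i$ is continuously differentiable on $[-1,1]$, with
$$\kappa\le\mu_i'(z)\le L,\qquad|\mu_i'(z)-\mu_i'(z')|\le H|z-z'|^\alpha,$$
where $0<\kappa\le1\le L\le H$ and $\alpha\in[0,1]$.

For $\alpha=0$, the second condition follows from the first. The learner knows $\mathcal X,T,\kappa,L,H,\alpha$, but neither the coefficients nor the links.

#### Performance Metric

An arm $x'$ dominates $x$ if $f_i(x')\ge f_i(x)$ for all $i$, with at least one strict inequality. The Pareto front $\mathcal O^*$ is the set of undominated arms.

**Definition 1 (Pareto regret).** The gap of an arm is $\Delta x=\max_{x'\in\mathcal X}\min_{i\in[m]}(f_i(x')-f_i(x))$, and $PR(T)=\sum_{t=1}^T\Delta x_t$.

This is the metric used by Lu et al. [2019]. The maximum is attained at an arm of $\mathcal O^*$.

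**Definition 2 (Fairness).** A learner is *fair* if, for every instance on $\mathcal X$ and every $x\in\mathcal O^*$,
$$\Pr\Big(\sum_{t=1}^Tp_t(x)\ge\frac T{2K}\Big)\ge\frac12.$$

We choose a weak requirement so that the lower bounds apply widely. For example, they apply to any learner that draws uniformly from sets that contain $\mathcal O^*$ with high probability. Our algorithm has a stronger, round-by-round guarantee.

**Definition 3 (Minimax regret).** With $\kappa=1/4$ and $L=H=1$, let
$$\mathcal R_\alpha(d,m,T)=\sup_{\mathcal X}\ \inf_{\text{fair learners}}\ \sup_{\text{instances}}\mathbb E[PR(T)].$$

### 3.3 Algorithm

Algorithm 1 maintains an approximate front $\mathcal O$, whose value in round $t$ is $\mathcal O_t$. It calls a routine ORDER$(\mathcal O,i,\epsilon)$, which requests pulls and then declares some arms to be *above* others in objective $i$. A call is *correct* if, for all $x,x'\in\mathcal O$,
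$$f_i(x')>f_i(x)+\epsilon\ \Longrightarrow\ x'\text{ is declared above }x\ \Longrightarrow\ f_i(x')>f_i(x).\tag{2}$$

> **Algorithm 1: Elimination by ties**
>
> 1. Set $\mathcal O=\mathcal X$.
> 2. For phases $j=1,\dots,\lceil\log_2T\rceil$, with $\epsilon_j=2^{1-j}$:
>    - Run ORDER$(\mathcal O,i,\epsilon_j)$ for each $i\in[m]$.
>    - Delete each $x$ for which some $x'\in\mathcal O$ is declared above $x$ in all objectives, unless this would empty $\mathcal O$.
>
> In each round, toss a fair coin. On heads, pull a uniformly random arm of $\mathcal O$. On tails, make the next pull requested by ORDER. After the last phase, always draw uniformly from $\mathcal O$. Stop after $T$ rounds.

We now describe one call, dropping the index $i$. To *measure* an arm to accuracy $a$ is to average $\lceil2\ln(2T^2)/a^2\rceil$ fresh rewards from it. Let $B=64L^2/\kappa$, and let $r$ be the least positive integer with
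$$2^{r/d}>1+9B^2r^2T^2.\tag{3}$$
Then $r=\tilde O(d)$. Set
$$\sigma=\frac\epsilon B,\qquad\eta=\frac\sigma{\sqrt r},\qquad\nu=\frac{\kappa^3}{20HB\sqrt r},\qquad\nu_0=\frac{\kappa^2}{512H}.$$
Note that $L\sigma\le\epsilon/64$ and $\nu<\nu_0<1$. The routine keeps a positive definite matrix $Z$, and all its distances refer to the norm $\|\cdot\|_*=\|\cdot\|_{Z^{-1}}$. A *tie* is a vector $v$ with
$$\|v\|\le3,\qquad\|v\|_*\ge1,\qquad|\theta^\top v|\le\eta.$$

> **Algorithm 2: ORDER$(\mathcal O,i,\epsilon)$**
>
> 1. Set $Z=\eta^2I$.
> 2. Build a cover as described below. This needs no pulls.
> 3. If the cover is crowded, find a tie $v$, add $vv^\top$ to $Z$, and return to Step 2.
> 4. Otherwise, measure the arms of the cover to accuracy $L\sigma$ and make the declarations.

Section 4.1 gives the procedures for finding ties. The cover depends on the accuracy, and the three kinds occur in the following order as $\epsilon$ decreases.

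**Points** (if $\epsilon^\alpha>\nu_0$). Let $h=\kappa\eta$. List arms for as long as possible, each at distance more than $1$ from those listed earlier. The cover is crowded if it has at least $16/h$ arms. In Step 4, let $\hat f(x)$ be the measurement of a nearest listed arm. Declare $x'$ above $x$ if $\hat f(x')>\hat f(x)+\epsilon/2$.

**Segments** (if $\nu<\epsilon^\alpha\le\nu_0$). Let $h=(\nu\epsilon)^{1/(1+\alpha)}$ and $k=\lceil\log_2(4/\eta)\rceil$. Group the arms into bins of width $\epsilon$ according to the estimates $\hat f$ of the previous phase. In each bin, list arms for as long as possible, each at distance more than $10$ from all points
$$(1-c)x'+cx'',\qquad c\in[-1,2],\tag{4}$$
where $x',x''$ are earlier listed arms of that bin, possibly equal. The cover is crowded if some bin lists at least $8k\epsilon/h$ arms. In Step 4, every arm $x$ is within distance $10$ of a point (4) formed from listed arms of its bin. Let $\hat f(x)$ be the same combination of their measurements, and make declarations as for points.

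**Directions** (if $\epsilon^\alpha\le\nu$). Let $h=\nu^{1/\alpha}$. Keep the declarations of the previous phase. Scan the pairs $(x,x')$ of distinct arms that have no declaration in either direction, in decreasing order of $\|x-x'\|_*$. List a pair if its difference $z=x-x'$ is at distance more than $2$ from the line $\mathbb Rz'$ for every earlier listed difference $z'$. The cover is crowded if it has at least $16/h$ pairs.

In Step 4, every scanned difference $z$ has a listed difference $z'$ and a coefficient $c\in[-1,1]$ with $\|z-cz'\|_*\le2$. The bound on $c$ comes from the scanning order. Let $\hat b'$ be the measured reward difference of that listed pair. If $|c\hat b'|>4L\sigma$, order $x$ and $x'$ by the sign of $c\hat b'$.

### 3.4 Theoretical Guarantees

We begin with the cost of ordering the arms in one objective. The upper bounds hold under Assumptions 1 and 2 and do not depend on $K$.

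**Theorem 1.** *Each call of ORDER in Algorithm 1 requests at most*
$$Q(\epsilon)=\tilde O\big((d^2+n_\alpha(d,\epsilon))/\epsilon^2\big)$$
*pulls, all in $\mathcal O$. With probability at least $1-1/T$, every call completed within $T$ rounds is correct.*

This yields both fairness and a regret bound.

**Theorem 2.** *With probability at least $1-1/T$, Algorithm 1 satisfies $\mathcal O^*\subseteq\mathcal O_t$ and $p_t(x)\ge1/(2|\mathcal O_t|)$ for all $t\le T$ and $x\in\mathcal O^*$. In particular, it is fair. Moreover,*
$$\mathbb E[PR(T)]\le\mathbb E\sum_{t=1}^T\max_{x\in\mathcal O_t}\Delta x=\tilde O\Big(\big(d+\Phi_\alpha(d,dT/m)\big)\sqrt{mT}\Big).$$

The next theorem gives the lower bounds. Part (a) is standard and is included for completeness.

**Theorem 3.** *There is a universal constant $C$ such that the following hold for every $\alpha\in[0,1]$. Write $\bar d=d/\ln T$ and $\mathcal R=\mathcal R_\alpha(d,m,T)$.*

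*(a) If $d\le\sqrt T$, then $\mathcal R\ge d\sqrt T/8$.*

*(b) If $m\ge2$ and $C\ln T\le d\le\sqrt T$, then $\mathcal R=\Omega\big(\Phi_\alpha(\bar d,\bar dT)\sqrt T\big)$.*

*(c) If $2\le m\le T$ and $d\ge C\ln T$, then $\mathcal R=\Omega\big(\Phi_\alpha(\bar d,T/m)\sqrt{mT}\big)$.*

*(d) If $m>T$ and $d\ge5$, then $\mathcal R\ge c_dT^{1-4/(d+4)}$, where $c_d>0$ depends only on $d$.*

Theorem 2 and parts (a) and (b) give the main result.

**Corollary 1.** *For fixed $m\ge2$ and $\alpha\in[0,1]$, and for $C\ln T\le d\le\sqrt T$,*
$$\mathcal R_\alpha(d,m,T)=\tilde\Theta\Big(\big(d+\Phi_\alpha(d,dT)\big)\sqrt T\Big).$$

Two baselines show that the extra cost needs both unknown links and a second objective.

**Proposition 1.** *A fair learner can attain $\mathbb E[PR(T)]=\tilde O(d\sqrt T)$ if the links are known, or if $m=1$.*

**Remark 1.** If $\alpha\ge1/4$, then $\Phi_\alpha(d,dT)\le d$ at every horizon. If $0<\alpha<1/4$ and $T\ge d^{3/(2\alpha)}$, then $\Phi_\alpha(d,dT)=d^{1/(4\alpha)}$, which is polynomially larger than $d$. The threshold has a simple explanation. The link can hide about $d^{1/(2\alpha)}$ arms, each needing $\epsilon^{-2}$ pulls, while the parametric part of the problem needs $d^2\epsilon^{-2}$ pulls.

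**Remark 2.** For $\alpha=0$, part (c) gives $m^{1/3}T^{2/3}$, and Theorem 2 gives $d\sqrt{mT}+d^{1/6}m^{1/3}T^{2/3}$. For every $\alpha$, the two bounds agree within a factor $\tilde O(d)$ under the conditions of (c). If in addition $0<\alpha\le1/4$ and $T\ge md^{1+3/(2\alpha)}$, they match in all three parameters, and $\mathcal R=\tilde\Theta(d^{1/(4\alpha)}\sqrt{mT})$.

## 4 Analysis

We prove the upper bounds first and the lower bounds last.

### 4.1 Proof of Theorem 1

By Hoeffding's inequality, a measurement misses its accuracy with conditional probability at most $T^{-2}$. At most $T$ measurements are completed, so all are accurate with probability at least $1-1/T$. We work on this event. The bounds on the number of pulls use only the first two properties of a tie, and they hold on every outcome.

**Lemma 1.** *A call adds fewer than $r$ ties. Throughout the call, $|\theta^\top e|\le\sigma\|e\|_*$ for all $e\in\mathbb R^d$.*

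**Proof.** Each tie at least doubles $\det Z$ and increases the trace by at most $9$. After $r$ ties, the AM–GM inequality would give $2^r\eta^{2d}\le(\eta^2+9r/d)^d$. Since $\epsilon\ge1/T$, we have $\eta^{-2}\le B^2rT^2$, which contradicts (3). Hence $\|\theta\|_Z^2\le\eta^2+(r-1)\eta^2=\sigma^2$, and the Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma is a noisy pigeonhole principle. It finds close values at a cost comparable to that of measuring only the arms it returns.

**Lemma 2.** *Let $0<h\le W\le2$ and $k\ge2$. Given a list of at least $4kW/h$ arms, possibly with repetitions, whose values have spread at most $W$, one can find $k$ entries whose values have spread at most $h$. This takes $O(kh^{-2}\ln T\,\ln^2(4W/h))$ pulls.*

**Proof.** Let $J=\lceil\log_2(2W/h)\rceil$, so that $2^J<4W/h$, and keep $k2^J$ entries. In step $l=1,\dots,J$, measure the remaining entries to accuracy $a_l=W2^{-l}/(3J)$ and sort them by their measurements. Keep the lower or the upper half, whichever has the smaller measured spread.

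The true spread $W_l$ after step $l$ satisfies $W_l\le W_{l-1}/2+3a_l$. By induction, $W_l\le W2^{-l}(1+l/J)$, so $W_J\le h$. Step $l$ takes $O(k2^{J+l}J^2W^{-2}\ln T)$ pulls, and summing over $l$ gives the claim. ∎

Smoothness lets us build a tie from arms whose values are much further apart than $\eta$.

**Lemma 3.** *Let $z=x_1-x_2$ and $z'=x_3-x_4$ be differences of arms. Suppose that $\|z'\|_*\le\|z\|_*$ and that $z'$ is at distance more than $2$ from $\mathbb Rz$. Suppose also that the four values have spread at most $w$, and that $|f(x_3)-f(x_4)|\,w^\alpha\le10\nu\epsilon$. Then a tie can be found with $\tilde O(\eta^{-2})$ pulls.*

**Proof.** Let $b=f(x_1)-f(x_2)$ and $b'=f(x_3)-f(x_4)$. Measure the four arms to accuracy $\kappa\eta/6$ to obtain estimates $\hat b,\hat b'$. Choose a unit vector $(c,c')$ with $c\hat b+c'\hat b'=0$, and put $v=cz+c'z'$. Then $\|v\|\le3$ and $|cb+c'b'|\le\kappa\eta/2$.

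In the inner product of $\|\cdot\|_*$, the Gram matrix of $z,z'$ has determinant more than $4\|z\|_*^2$ and trace at most $2\|z\|_*^2$. Its least eigenvalue therefore exceeds $2$, so $\|v\|_*\ge1$.

By the mean value theorem, $b=\beta\theta^\top z$ and $b'=\beta'\theta^\top z'$, where $\beta,\beta'$ are values of $\mu'$ at points at most $w/\kappa$ apart. Thus
$$|\theta^\top v|=\left|\frac{cb+c'b'}\beta+c'b'\Big(\frac1{\beta'}-\frac1\beta\Big)\right|\le\frac\eta2+\frac{H|b'|w^\alpha}{\kappa^3}\le\frac\eta2+\frac{10H\nu\epsilon}{\kappa^3}=\eta.\qquad∎$$

We now treat the three covers, by induction over the phases. For points and segments we show that $|\hat f-f|\le\epsilon/4$ on $\mathcal O$, which implies (2). The first phase always uses points.

*Points.* If the cover is crowded, Lemma 2 with $k=W=2$ finds two listed arms whose values differ by at most $\kappa\eta$. Their difference is a tie. Otherwise, every arm is within distance $1$ of a measured arm, and Lemma 1 gives $|\hat f-f|\le2L\sigma\le\epsilon/4$.

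*Segments.* The previous estimates have error at most $\epsilon/2$, so the values in a bin have spread at most $2\epsilon$. Also $h\le\epsilon$, because $\nu<\epsilon^\alpha$. If a bin is crowded, Lemma 2 with $W=2\epsilon$ finds $k$ listed arms whose values have spread at most $h$. Let $x_1,x_2$ be two of them at maximum distance.

We claim that one of these $k$ arms is at distance more than $2$ from the line through $x_1,x_2$. Suppose not, and project all of them onto that line. Projection changes a vector $x-(1-c)x'-cx''$ with $c\in[-1,2]$ by at most $2(1+|1-c|+|c|)\le8$. Hence, in listing order, each projection is at distance more than $2$ from the threefold concentric enlargement of the segment spanned by the earlier projections. This segment has length more than $2$ after two points, and its length at least doubles with each further point. Its final length exceeds $2^{k-1}\ge2/\eta$. This is impossible, since $Z\succeq\eta^2I$ bounds all distances by $2/\eta$.

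Let $x_3$ be an arm given by the claim, and let $x_4=x_2$. Lemma 3 applies with $w=h$, because $h^{1+\alpha}=\nu\epsilon$, and it yields a tie.

Suppose now that no bin is crowded. The indices $\theta^\top x$ in a bin lie in an interval of length at most $2\epsilon/\kappa$. On this interval, $\mu$ differs from one of its tangent lines by at most
$$H(2\epsilon/\kappa)^{1+\alpha}\le4H\nu_0\epsilon/\kappa^2=\epsilon/128.$$
The error of $\hat f(x)$ has three parts. The measurements contribute at most $3L\sigma$. The distance from $x$ to the point (4) contributes at most $10L\sigma$, by Lemma 1. Replacing $\mu$ by the tangent line contributes at most $4\epsilon/128$. The total is less than $\epsilon/4$.

*Directions.* By (2) for the previous phase, every scanned pair has reward difference at most $2\epsilon$ in absolute value. Also $\epsilon\le h$. If the cover is crowded, apply Lemma 2 with $k=W=2$ to the first arms of the listed pairs. This gives two listed pairs whose four values have spread at most $h+4\epsilon\le5h$. Since $2\epsilon(5h)^\alpha\le10\nu\epsilon$, Lemma 3 yields a tie.

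Otherwise, consider $z,z',c,\hat b'$ as in Step 4. The true reward difference of the listed pair is $\beta\theta^\top z'$ for some $\beta\in[\kappa,L]$. Lemma 1 and the measurement accuracy give
$$|\beta\theta^\top z-c\hat b'|\le2L\sigma+2L\sigma=4L\sigma.$$
So every new declaration has the right sign. If no declaration is made, then $|\theta^\top z|\le8L\sigma/\kappa$, and the reward difference is at most $8L^2\sigma/\kappa\le\epsilon$ in absolute value. This proves (2).

*Number of pulls.* In all three cases $h=\Omega(\eta)$. For segments this follows from $h\ge\nu\epsilon$. The ties therefore cost $r\cdot\tilde O(\eta^{-2})=\tilde O(d^2/\epsilon^2)$ pulls in total. Estimates always lie in $[-3,3]$, so there are $O(1/\epsilon)$ bins. Hence Step 4 measures $\tilde O(1/h)$ arms in each case, at $\tilde O(\epsilon^{-2})$ pulls per arm.

For segments and directions,
$$1/h=\min\{\nu^{-1/\alpha},(\nu\epsilon)^{-1/(1+\alpha)}\}=\tilde O(n_\alpha(d,\epsilon)).$$
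For points, $1/h=\tilde O(\sqrt d/\epsilon)$. This is $\tilde O(n_0(d,\epsilon))$ if $\alpha=0$. If $\alpha>0$, points are used only while $\epsilon$ exceeds a constant, so $1/h=\tilde O(\sqrt d)$. ∎

### 4.2 Proof of Theorem 2

Suppose that all completed calls are correct. The second implication in (2) shows that only dominated arms are deleted. Thus $\mathcal O^*\subseteq\mathcal O_t$, and the sampling rule gives the fairness claims.

If $\Delta x>\epsilon_j$, some Pareto optimal arm exceeds $x$ by more than $\epsilon_j$ in every objective. By (2), $x$ does not survive phase $j$. Hence all arms present during phase $j$ have gap at most $2\epsilon_j$, which also holds trivially for $j=1$. After the last phase, all gaps are at most $2/T$.

Each round serves a request with probability $1/2$, so phase $j$ lasts at most $2mQ(\epsilon_j)$ rounds in expectation. The failure event contributes at most $2$ to the expected sum of gaps. For every $\epsilon>0$, we obtain
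$$\mathbb E\sum_{t=1}^T\max_{x\in\mathcal O_t}\Delta x\le4+2\epsilon T+\sum_{j:\,\epsilon_j>\epsilon}4m\epsilon_jQ(\epsilon_j)=\tilde O\Big(1+\epsilon T+\frac{m(d^2+n_\alpha(d,\epsilon))}\epsilon\Big),$$
because $n_\alpha(d,\cdot)$ is nonincreasing. Take $\epsilon=\max\{d,\Phi_\alpha(d,dT/m)\}\sqrt{m/T}$. By (1) with $S=T/m$, we have $m(d^2+n_\alpha(d,\epsilon))\le2T\epsilon^2$, and the bound follows. ∎

### 4.3 Proof of Proposition 1

By the argument of Section 4.2, it suffices to complete each phase with $\tilde O(d^2/\epsilon^2)$ pulls.

Suppose the links are known. Start from $Z=\eta^2I$. While some $x\in\mathcal O$ has $\|x\|_*\ge1$, measure all its objectives to accuracy $\kappa\eta$ from the same pulls, using $\ln(2mT^2)$ in the sample size, and add $xx^\top$ to $Z$. As in Lemma 1, this stops in fewer than $r$ steps. Choose $\hat\theta_i$ in the unit ball whose predicted means are within $\kappa\eta$ of the measurements. When the measurements are accurate, $\theta_i$ is one such vector, and $\|\hat\theta_i-\theta_i\|_Z\le2\sigma$. All predicted means on $\mathcal O$ then have error at most $2L\sigma\le\epsilon/4$.

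Suppose instead that $m=1$. The values on $\mathcal O$ have spread at most $2\epsilon$ during the phase with accuracy $\epsilon$. Use points in every phase, and apply Lemma 2 with $W=2\epsilon$. The threshold for a crowded cover becomes $16\epsilon/h=\tilde O(\sqrt d)$, so the cost of the ties dominates. ∎

### 4.4 Proof of Theorem 3

All rewards in this section take values in $\{-1,1\}$ and have means in $[-1/2,1/2]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives, for two such means,
$$\mathrm{kl}(a,b)\le\tfrac43(a-b)^2.\tag{5}$$
We first show how much freedom a link has.

**Lemma 4.** *There is a universal $c_0\in(0,1]$ with the following property. Let $0<g\le1$, and take finitely many closed intervals $I\subset[-1/2,1/2]$ at pairwise distance at least $g$. On each, let $\ell_I$ be affine with $|\ell_I|\le c_0g^{1+\alpha}$ and $|\ell_I'|\le c_0g^\alpha$. Then some link $\mu:[-1,1]\to[-1/2,1/2]$ has slope in $[1/4,3/4]$, satisfies the Hölder condition with $H=1$, and equals $(z+\ell_I(z))/2$ on each $I$.*

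**Proof.** Choose smooth functions $\chi_I$ with values in $[0,1]$ that equal one on $I$ and vanish at distance $g/3$ or more from $I$, with $|\chi_I'|=O(1/g)$ and $|\chi_I''|=O(1/g^2)$. Their supports are disjoint subsets of $(-1,1)$. For a universal $C'\ge1$, the function $\psi=\sum_I\chi_I\ell_I$ satisfies $|\psi'|\le C'c_0g^\alpha$ and $|\psi''|\le C'c_0g^{\alpha-1}$. Hence
$$|\psi'(z)-\psi'(z')|\le2C'c_0g^\alpha\min\{1,|z-z'|/g\}\le2C'c_0|z-z'|^\alpha.$$
Take $c_0=1/(2C')$ and $\mu(z)=(z+\psi(z))/2$. ∎

Put $c_1=c_0/16$. The next lemma constructs $MN$ dominated arms, each of which can be made Pareto optimal without changing the reward distribution of any other arm.

**Lemma 5.** *Let $M,N\ge1$, $m\ge M+1$, $s=1/(4N)$, $0<\epsilon\le1/16$ and $0<\zeta\le1$. Let $w_1,\dots,w_M\in\mathbb R^{d_1}$ and $u_1,\dots,u_N\in\mathbb R^{d_2}$ be unit vectors, where $d_1+d_2+2\le d$. Suppose that $w_i^\top w_k\le1-\zeta$ for $i\ne k$, and $|u_j^\top u_l|\le\tau$ for $j\ne l$. Assume one of the following:*

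*(A) $M=1$, $\epsilon=qs+e$ for an integer $q\ge0$ and $0<e\le s/4$, and $\tau\epsilon/e\le c_1s^\alpha$.*

*(B) $\max\{\tau,\epsilon/g\}\le c_1g^\alpha$, where $g=\zeta s/8$.*

*Then $\mathcal R_\alpha(d,m,T)\ge\frac1{192}\min\{\epsilon T,MN/\epsilon\}$.*

**Proof.** *The base instance.* Take the $K=(M+1)N$ arms
$$x_{0,l}=\tfrac12(4ls,0,0,0),\qquad x_{k,l}=\tfrac12(4ls,1,w_k,u_l),\qquad k\in[M],\ l\in[N],$$
padded with zeros if necessary. Their norms are at most one. The reward components are independent, every link is $z/2$, and
$$\theta_i=\big(\tfrac12,\,-2\epsilon-\tfrac s2,\,\tfrac s2w_i,\,0\big)\quad(i\le M),\qquad\theta_i=\big(-\tfrac12,\,-2\epsilon,\,0,\,0\big)\quad(i>M).$$
The indices $\theta_i^\top x$ are as follows.

| | $x_{0,l}$ | $x_{k,l}$ with $k\ge1$ |
|---|---|---|
| $i\le M$ | $ls$ | $ls-\epsilon-\frac s4(1-w_i^\top w_k)$ |
| $i>M$ | $-ls$ | $-ls-\epsilon$ |

Comparison with $x_{0,l}$ shows that $\Delta x_{k,l}\ge\epsilon/2$ for $k\ge1$. Also, $f_i+f_m\le0$ on all arms for every $i\le M$.

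*The alternatives.* Fix $i\in[M]$ and $j\in[N]$. Replace the last block of $\theta_i$ by $8\epsilon u_j$. The squared norm is at most $\frac14+\frac1{16}+\frac1{64}+\frac14<1$. In objective $i$, the index of $x_{0,l}$ is unchanged, and that of $x_{k,l}$ with $k\ge1$ increases by $\delta_l=4\epsilon u_j^\top u_l$. We use Lemma 4 to undo this change on every arm except $x_{i,j}$.

In case (A), set $g=s/2$. In case (B), set $q=0$ and $e=\epsilon$. In both cases $2e\le g$ and $\tau\epsilon/e\le2c_1g^\alpha$, so $|\delta_l|\le4\tau\epsilon\le e/2$ for $l\ne j$. Let $I_l=[ls-2e,ls]$ for $1-q\le l\le N$. For $l\in[N]\setminus\{j\}$, the new index of $x_{i,l}$ is $(l-q)s-e+\delta_l$, which lies in $I_{l-q}$. On this interval, use
$$\ell(z)=\frac{\delta_l}{e-\delta_l}\big(z-(l-q)s\big).$$
This function vanishes at $(l-q)s$ and equals $-\delta_l$ at the new index of $x_{i,l}$. Its slope has absolute value at most $8\tau\epsilon/e\le c_0g^\alpha$, so $|\ell|\le c_0g^{1+\alpha}$ on the interval. On the remaining intervals $I_l$, use zero. In case (A), the intervals are at distance at least $s-2e\ge g$ from each other.

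In case (B), we must also handle the arms $x_{k,l}$ with $k\notin\{0,i\}$. Their new indices lie in
$$J_l=[ls-s/2-5\epsilon,\ ls-2g+3\epsilon].$$
On $J_l$, use the constant $-\delta_l$, whose absolute value is at most $4\epsilon\le c_0g^{1+\alpha}$. Since $\epsilon\le g/16$ and $s\ge8g$, all intervals $I_l,J_l$ are at distance at least $g$ from each other.

In both cases the intervals lie in $[-1/2,1/2]$. Lemma 4 thus gives a new link for objective $i$ under which every arm except $x_{i,j}$ keeps its old mean. The new index of $x_{i,j}$ is $js+3\epsilon$. The link maps $js$ to $js/2$ and has slope in $[1/4,3/4]$, so the new mean of $x_{i,j}$ lies in
$$[js/2+3\epsilon/4,\ js/2+9\epsilon/4].$$
This differs from the old mean by less than $3\epsilon$. Moreover, $x_{i,j}$ is now the only arm with $f_i+f_m>0$, so it is Pareto optimal.

*Change of measure.* Fix a fair learner, and let $n$ be its expected number of pulls of $x_{i,j}$ in the base instance. By (5) and the chain rule, the divergence from the law of the history in the base instance to its law in the alternative is at most $12\epsilon^2n$. The event $\sum_tp_t(x_{i,j})\ge T/(2K)$ has probability at least $1/2$ in the alternative. If $12\epsilon^2n\le1/8$, Pinsker's inequality gives it probability at least $1/4$ in the base instance, and then $n\ge T/(8K)$. Therefore
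$$n\ge\min\{T/(8K),\,1/(96\epsilon^2)\}.$$
Multiply by the gap $\epsilon/2$, sum over the $MN$ pairs $(i,j)$, and use $K\le2MN$. ∎

We now prove the four parts of the theorem.

*Part (a).* This is the usual hypercube argument [Lattimore and Szepesvári, 2020, Chapter 24]. Let $\mathcal X=\{\pm1/\sqrt d\}^d$, let all reward components be identical with link $z/2$, and draw $\theta$ uniformly from $\{\pm\frac12\sqrt{d/T}\}^d$. Flipping one coordinate of $\theta$ changes every mean by $1/(2\sqrt T)$. By (5) and Pinsker's inequality, it changes the law of the history by less than $1/2$ in total variation. So each coordinate of each $x_t$ has the wrong sign with probability at least $1/4$. Every such error costs $1/(2\sqrt T)$, which gives $d\sqrt T/8$.

*Preparation for (b) and (c).* Let $d_1=d_2=\lfloor d/2\rfloor-1\ge d/4$ and $\tau=4\sqrt{\ln T/d}$. Two independent normalized sign vectors in $\mathbb R^{d_1}$ have inner product exceeding $\tau$ in absolute value with probability at most $2e^{-d_1\tau^2/2}\le2/T^2$. A union bound therefore gives $T$ unit vectors whose pairwise inner products are at most $\tau$ in absolute value. We take the $u_l$ and $w_k$ from this family and set $\zeta=1/2$. Put $\Gamma=c_1/(4\tau)$. Then $\Gamma^2=\Theta(\bar d)$, and for large $C$ we have $\Gamma\ge64$ and $\tau\le1/2$.

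*Part (b).* Let $\epsilon_*=\Phi_\alpha(\Gamma^2,\Gamma^2T)/\sqrt T$, which is at most one because $\Gamma\le T$. By (1), $n_*:=n_\alpha(\Gamma^2,\epsilon_*)=T\epsilon_*^2$, and $8\le n_*\le T$. Take $M=1$ and $N=\lfloor n_*/4\rfloor$.

If $\epsilon_*/16\le s/4$, let $\epsilon=e=\epsilon_*/16$. Otherwise, let $e=s/4$ and let $\epsilon$ be the largest number of the form $qs+e$ not exceeding $\epsilon_*/16$. In both cases $\epsilon_*/80\le\epsilon\le\epsilon_*/16$. Since $1/s\le n_\alpha(\Gamma^2,\epsilon)$, we have $1\le\Gamma s^\alpha$ and $\epsilon/s\le\Gamma s^\alpha$. Thus
$$\tau\epsilon/e=\tau\max\{1,4\epsilon/s\}\le4\tau\Gamma s^\alpha=c_1s^\alpha.$$
Condition (A) holds, and Lemma 5 gives $\mathcal R=\Omega(\epsilon_*T)$, as required.

*Part (c).* Take $M=m-1$ and
$$N=\Big\lfloor\min\big\{\Gamma^{1/\alpha}/64,\ (T/m)^{1/(3+2\alpha)}\big\}\Big\rfloor,\qquad\epsilon=\frac{c_1}{64^2}\sqrt{\frac{mN}T},$$
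omitting the first term of the minimum if $\alpha=0$. Then $1\le N\le T$ and $g=1/(64N)$. We have $g^\alpha\ge1/\Gamma\ge\tau/c_1$. We also have $\sqrt{mN/T}\le N^{-1-\alpha}$, so $\epsilon\le c_1g^{1+\alpha}$. Condition (B) holds, and Lemma 5 gives
$$\mathcal R=\Omega(\sqrt{mNT})=\Omega\big(\Phi_\alpha(\bar d,T/m)\sqrt{mT}\big).$$

*Part (d).* In this part, implied constants may depend on $d$. Take $N=d_2=1$, $\tau=0$, $d_1=d-3$ and $\zeta=T^{-2/(d+4)}$. The unit sphere of $\mathbb R^{d-3}$ contains $\Omega(\zeta^{-(d-4)/2})$ points at pairwise distance at least $\sqrt{2\zeta}$. Use at most $T$ of them as the $w_k$, so that $M\le m-1$ and $M=\Omega(T^{(d-4)/(d+4)})$. With $g=\zeta/32$ and $\epsilon=c_1g^2$, condition (B) holds for every $\alpha\le1$. Both $\epsilon T$ and $M/\epsilon$ are $\Omega(T^{d/(d+4)})$, and Lemma 5 completes the proof. ∎

## 5 Conclusion and Future Work

The Pareto front of a generalized linear model does not depend on the links, but the difficulty of serving it fairly does. For a fixed number $m\ge2$ of objectives and $C\ln T\le d\le\sqrt T$, we determined the minimax Pareto regret with unknown links up to logarithmic factors. The parametric rate survives exactly when the link derivatives have Hölder exponent at least $1/4$. Even then, the logarithmic dependence on the number of objectives is lost.

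Three questions remain open. First, when $m$ grows, our bounds do not settle the joint dependence on $m$ and $d$ in every regime. Second, we do not determine the exact rate when $d$ is much smaller than $\ln T$. Third, our algorithm guarantees every Pareto optimal arm a share of each round but does not make these shares exactly equal, and the cost of exact equality with unknown links is not determined here.
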